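# Exact Solutions of Dictionary Learning with Overestimated Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who factorizes signals into a dictionary and sparse codes rarely knows how sparse the true codes are. We consider a planted $\alpha N\times N$ dictionary, planted codes of density $\rho$, and a learner who allows density $\theta\ge\rho$. For every $\theta<\alpha$, we classify the exact solutions from $O(N)$ samples, with no assumption on the learned dictionary. Up to corrections of bounded rank and an arbitrarily small fraction of the samples, every solution is a piecewise linear image of the planted one. The largest possible number of pieces rises from $g-1$ to $g$ at $\theta=\rho+(1-\rho)\alpha(1-1/g)$. When only the total number of non-zero coefficients is constrained, every solution reproduces exactly a fraction $(\alpha-\theta)/(\alpha-\rho)$ of the planted coefficients, and this value is optimal.

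## Introduction

Images, recordings and the internal states of neural networks are often modelled as combinations of a few elements of a large collection. If the collection is known, compressed sensing recovers such signals from few measurements [1]. Otherwise it has to be inferred from examples, which is the task of *dictionary learning* (DL) [2].

Given an $M\times P$ matrix $Y$ of samples, DL seeks an $M\times N$ dictionary $D$ and a sparse $N\times P$ matrix $X$ with $Y=DX$. The columns of $D$ are called atoms and those of $X$ codes. Since the result is usually interpreted as the structure behind the data, one needs to know how it relates to the pair $(D^0,X^0)$ that generated $Y$, and how many samples this relation requires.

Most rigorous answers assume that the learner uses the true sparsity $k$, or finds the sparsest factorization. For overcomplete dictionaries, uniqueness was proved in [3, 4, 5] with sample sizes proportional to $\binom Nk$ or larger. For square dictionaries, nearly linear and linear sizes suffice [6, 7]. Peng, Kleinberg and Garg [8] also rule out competitors of sparsity below $2k$, provided that these have fewer atoms and a restricted isometry property, and that every support carries infinitely many samples. In practice the sparsity is a tuning parameter, and experiments show that setting it too high produces solutions that mix the true features [9].

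Sakata and Kabashima [10] included this mismatch in their replica analysis. They took $M=\alpha N$, planted density $\rho$ and assumed density $\theta\ge\rho$. They predicted that $O(N)$ samples suffice when $\alpha$ exceeds a function $\theta^{\rm F}_{\rm eff}(\theta)>\theta$, and asked what happens in the strip $\theta<\alpha<\theta^{\rm F}_{\rm eff}(\theta)$. Later replica studies predicted the threshold of a Bayesian learner who knows the prior [11, 12]. We know of no theorem that describes the solutions for $\theta>\rho$ in this regime.

In this paper we give such a description for the whole range $\rho\le\theta<\alpha$. For $\theta>\rho$, no number of samples forces $D$ to be close to $D^0$. Nevertheless, $O(N)$ samples force every exact solution to be a piecewise linear transform of the planted one, with a sharp bound on the number of pieces. The order $N$ is therefore the same inside the strip as outside it.

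## Problem setting

Fix $0<\rho\le\theta<\alpha<1$, and let $M=\lceil\alpha N\rceil$ and $Y=D^0X^0$. Each entry of $X^0$ is non-zero with probability $\rho$, independently. Given this pattern, the entries of $D^0$ and the non-zero entries of $X^0$ have a joint density. We use the density only through the fact that these numbers are almost surely algebraically independent over $\mathbb Q$. Since a scalar factor in $D^0$ is immaterial, the Bernoulli–Gaussian model with spherical $D^0$ in [10] is covered.

The learning strategy of [10] is
$$\min_{D,X}\|Y-DX\|^2\quad\text{subject to}\quad\|X\|_0\le\theta NP,\tag{1}$$
where we have relaxed an equality constraint and absorbed the normalization of $D$ into $X$. We call a feasible pair with $DX=Y$ a *zero-cost state*. We first treat the constraint $\|x_l\|_0\le\theta N$ on individual columns, and then return to (1).

Write $d_i^0,d_j,x_l^0,x_l,y_l$ for the columns of $D^0,D,X^0,X,Y$. The supports of $x^0_l$ and $x_l$ are $S_l$ and $T_l$. The submatrix $X_K$ consists of the columns in $K$. "With high probability" (w.h.p.) refers to $N\to\infty$.

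## Algebraic approach

Define
$$g(\theta)=\left\lfloor\frac{\alpha(1-\rho)}{\alpha(1-\rho)-(\theta-\rho)}\right\rfloor .\tag{2}$$

**Theorem 1.** *For every $\epsilon>0$ there are constants $\gamma_0$ and $C$, depending only on $\alpha,\rho,\theta,\epsilon$, such that the following holds w.h.p. for $P\ge\gamma_0N$.*

*Let $D$ be any real $M\times N$ matrix, $L$ any set of samples, and $x_l$ $(l\in L)$ any vectors with $Dx_l=y_l$ and $|T_l|\le\theta N$. After at most $\epsilon P$ samples are discarded, $L$ splits into at most $g(\theta)$ non-empty classes. Each class $K$ has an invertible $N\times N$ matrix $A$ and a permutation $\pi$, with all $A_{\pi(i)i}\neq0$, such that:*

**(a)** $\operatorname{rank}(DA-D^0)\le C$ *and* $\operatorname{rank}(X_K-AX^0_K)\le C$.

**(b)** *If row $j$ of $A$ has $w_j$ non-zero entries, then*
$$\frac1N\sum_j\big[1-(1-\rho)^{w_j}\big]\le\theta+\epsilon .$$

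**(c)** *For each $l\in K$, all but $\epsilon N$ indices $i\in S_l$ satisfy $\pi(i)\in T_l$.*

**(d)** *The number of pairs $(i,l)$ with $l\in K$ and $X_{\pi(i)l}=A_{\pi(i)i}X^0_{il}\ne0$ is at least*
$$\frac{\rho}{1-\rho}\sum_{l\in K}(N-|T_l|)-\epsilon N|K| .$$

The learner may depend on the data in any way, and $D$ may be degenerate or arbitrarily ill-conditioned. The order of the sample size is optimal, because up to $N$ samples can simply be stored as atoms.

The proof differentiates the learner with respect to the planted parameters. Linearized forms of $Y=DX$ appear in the count of marginal modes in [10] and in the rigidity theory of [13]. Our version needs no smoothness.

In characteristic zero, a derivation of a subfield extends to any larger field [14, Ch. VIII, §5]. Extend to $\mathbb R$ the partial derivatives with respect to the algebraically independent planted parameters, and collect them in a map
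$$\partial:\mathbb R\to\mathcal T=(\mathbb R^M\otimes\mathbb R^N)\oplus\mathcal T_X .$$
This map is additive and obeys the Leibniz rule. Moreover $\partial D^0_{\mu i}=e_\mu\otimes e_i$, and the $\partial X^0_{il}$ with $i\in S_l$ form a basis of $\mathcal T_X$.

For $\omega,v\in\mathbb R^M$ put $\omega\cdot\partial v=\sum_\mu\omega_\mu\partial v_\mu$. Define the linear map
$$\Psi:\mathbb R^M\otimes\mathbb R^N\to\mathcal T,\qquad\Psi(\omega\otimes b)=\sum_{\mu,j}\omega_\mu b_j\,\partial D_{\mu j}.$$
Let $W(T)$ be the span of the $d_j$ with $j\in T$, and let $\mathbb R^T$ be the space of vectors supported in $T$. The Leibniz rule and $\partial0=0$ give
$$\omega\cdot\partial v=\Psi(\omega\otimes b)\qquad\text{if }v=Db,\ b\in\mathbb R^T,\ \omega\perp W(T),\tag{3}$$
$$\omega\cdot\partial v=\omega\otimes\xi+\sum_i(\omega\cdot d_i^0)\,\partial\xi_i\qquad\text{if }v=D^0\xi .\tag{4}$$

Comparing (3) with (4) shows that the variation of $D$ must account for the variation of $D^0$. The two matrices have equally many entries, so $\Psi$ is nearly injective on a suitable subspace. This makes $D$ behave like a generic matrix, in which a vector has only a few sparse codes. The codes of the planted atoms $d_i^0$ then become the columns of $A$. The complete proof is in the Appendix.

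## Physical implications

By (a), a single class means that $(D,X)=(D^0A^{-1},AX^0)$ up to bounded rank. According to (2), this always happens when $\theta<\rho+(1-\rho)\alpha/2$.

Condition (b) specifies which $A$ are possible. Its left side is the expected density of $Ax^0$ for a fresh planted code $x^0$. Thus every invertible $A$ for which this quantity is at most $\theta$ gives a dictionary $D^0A^{-1}$ of expected density at most $\theta$.

The same observation shows that fitting implies generalization. Suppose that $D$ fits more than $\epsilon P$ samples, so that a class exists. Append to $D$ at most $C$ atoms spanning the columns of $D^0-DA$. Every fresh signal then has an exact code, of expected size at most $(\theta+\epsilon)N+C$.

In (b), a row with one entry contributes $\rho$ and any other row at least $2\rho-\rho^2$. Hence a fraction at least $1-(\theta-\rho+\epsilon)/(\rho(1-\rho))$ of the rows of $A$ involve a single planted feature.

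Statement (d) yields a learning curve for problem (1). Put $g^*=\lfloor\alpha(1-\rho)/(\rho(1-\alpha))\rfloor$, so that $g(\theta')\le g^*$ for all $\theta'<\alpha$. A *labelling* divides the samples into at most $g^*$ classes and gives each class a permutation $\pi$ and scale factors $\kappa_i$. It *reproduces* $X^0_{il}$ if $X_{\pi(i)l}=\kappa_iX^0_{il}\ne0$. Let $\phi(X)$ be the largest number of coefficients reproduced by a labelling, divided by $\rho NP$.

**Corollary 2.** *Let $\rho<\theta<\alpha$ and $\epsilon>0$. For every sufficiently large fixed $\gamma=P/N$, w.h.p.*
$$\left|\min_{\text{zero-cost states}}\phi(X)-\frac{\alpha-\theta}{\alpha-\rho}\right|\le\epsilon .\tag{5}$$

*Proof of the lower bound.* For small $\delta>0$, apply Theorem 1 with density $\alpha-\delta$ and accuracy $\delta$ to the samples with $|T_l|\le(\alpha-\delta)N$. Suppose the classes contain $qP$ samples, whose codes have $zNP$ non-zero entries in total.

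At least $(1-q-\delta)P$ other samples have $|T_l|>(\alpha-\delta)N$. The constraint in (1) therefore gives $\alpha q-z\ge\alpha-\theta-2\delta$. Statement (c) and the concentration of $|S_l|$ give $z-\rho q\ge-2\delta$. Consequently
$$(\alpha-\rho)(q-z)=(1-\rho)(\alpha q-z)+(1-\alpha)(z-\rho q)\ge(1-\rho)(\alpha-\theta)-4\delta .$$
By (d), $\phi(X)\ge(q-z)/(1-\rho)-\delta/\rho$, and the bound follows. ∎

The upper bound is attained by the last of the following solutions.

## Actual solutions

We exhibit three types of solutions, with $\gamma=P/N$ fixed. Let $I=\{1,\dots,M\}$. The atoms $d_i^0$ with $i\in I$ form a basis of $\mathbb R^M$.

*Collapsed solutions* exist for every $\theta>\rho$. Put $d_1=d_1^0$ and $d_j=d_j^0+td_1^0$ for $j\ge2$. Only the first row of $X^0$ has to change, so each code gains at most one non-zero entry. As $t\to\infty$, all atoms become parallel to $d_1^0$. For Gaussian $D^0$, the overlap of the normalized dictionary with $D^0$ is then $o(1)$ under every signed permutation. Thus the vanishing dictionary error predicted in [10] cannot hold for all minimizers when $\theta>\rho$, however large $\gamma$ is.

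*Chimera solutions* give one atom several meanings. Let $g\ge2$ and
$$\theta>\theta_g:=\rho+(1-\rho)\alpha\,(1-1/g).\tag{6}$$
Split $I$ into nearly equal parts $I_1,\dots,I_g$. Let $Q_a$ be the projection onto the span of $\{d_i^0:i\in I_a\}$ along the other basis atoms. Take a permutation $\varsigma$ of the complement of $I$ that consists of one cycle, and set
$$d_j=d_j^0\quad(j\in I),\qquad d_j=\sum_{a=1}^gQ_a\,d^0_{\varsigma^a(j)}\quad(j\notin I).$$
For $j\notin I$, the difference $d^0_{\varsigma^a(j)}-d_j$ lies in $W(I\setminus I_a)$. Hence $D^0=DA_a$, where row $j$ of $A_a$ is $e_j^{\rm T}$ for $j\in I_a$ and $e^{\rm T}_{\varsigma^a(j)}$ for $j\notin I$. Only the rows in $I\setminus I_a$ can be dense, so w.h.p. every code $A_ax_l^0$ has density at most $\theta_g+o(1)$.

Divide the samples into $g$ equal groups and use $A_a$ on group $a$. On that group, atom $j\notin I$ carries exactly the planted feature $\varsigma^a(j)$.

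**Proposition 3.** *Let $\gamma\ge4g^2$ and fix any $C$. W.h.p., the chimera solution cannot be divided into fewer than $g$ classes satisfying (a), even after $P/(2g)$ samples are discarded.*

*Proof.* Otherwise two groups $a\ne b$ each have at least $P/(2g^2)\ge2N$ samples in one class, whose matrix is $A$.

On any set $L'$ of that size, $X^0_{L'}$ has rank $N-O(1)$. Indeed, by algebraic independence its rank is the size of a maximum matching in its pattern. By König's theorem, the non-zero entries are covered by that many rows and columns. The rows outside the cover vanish on at least $|L'|-N\ge|L'|/2$ samples, and Lemma 4 of the Appendix allows only $O(1)$ such rows.

It follows that $A-A_a$ and $A-A_b$ have bounded rank. But the rows of $A_a-A_b$ outside $I$ already have rank at least $N-M-g$, a contradiction. ∎

Since $g(\theta)\ge g$ exactly when $\theta\ge\theta_g$, the bound (2) is sharp at every $\theta$ other than the jump points $\theta_g$. For $\alpha=0.5$ and $\rho=0.1$, the first two jumps occur at $\theta=0.325$ and $\theta=0.4$.

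As $\rho\to0$, (6) becomes the generalized Singleton bound of list decoding [15, 16]. Lists of sparse codes in a given dictionary were studied in [17]. In our setting the dictionary is learned, and the list consists of linear maps shared by the samples.

*Partly dense solutions* complete the proof of Corollary 2. Keep $D=D^0$, and keep the planted codes on a fraction $q$ of the samples, with $q$ slightly above $(\alpha-\theta)/(\alpha-\rho)$. Expand the other samples in the basis indexed by $I$. This satisfies (1) w.h.p.

W.h.p. every $S_l$ has at least two elements outside $I$. For an expanded sample, $j\in I$ and $i\in S_l$, the ratio $X_{jl}/X^0_{il}$ is then a non-constant rational function of $x_l^0$. By algebraic independence it takes different values on different samples. A labelling therefore reproduces at most $g^*N$ coefficients of the expanded samples, and $\phi(X)\le q+o(1)$.

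## Summary and discussion

We have shown that $O(N)$ samples determine the structure of all exact solutions of DL throughout $\rho\le\theta<\alpha$. Surplus sparsity can be spent on linear mixing, subject to (b), and on a bounded number of alternative meanings of the atoms. The thresholds (6) for the number of meanings and the worst-case recovery fraction (5) are sharp. For $\theta\ge\alpha$ there is no such structure, since every dictionary of full rank is a solution.

We have not determined the critical sample ratio. Our $\gamma_0$ is much larger than the ratio $\alpha/(\alpha-\theta)$ suggested by counting parameters. The results describe the set of minimizers, and do not say which of them a Gibbs measure or an algorithm selects. The proof also uses exact factorization and the equal numbers of planted and learned atoms. Extensions to noisy samples and to wider dictionaries would need new arguments.

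## Appendix: Proof of Theorem 1

Throughout, $N$ is large and $P\ge N$. Constants $C$ may change from line to line. They do not depend on $N$, $P$, $\gamma_0$ or the learner. We write $\langle\cdot\rangle_L$ for the average over $l\in L$, and $s_{il}$ for the indicator of $i\in S_l$.

Lemma 4 is used for finitely many parameter values, which are fixed in advance. Given its conclusions and algebraic independence, the argument is deterministic.

### Three lemmas

Call an index $i$ *$(r,\nu)$-balanced on $L$* if
$$\big|\big\langle(s_{il}-\rho)\,\mathbf 1\{S_l\cap I=\emptyset\}\big\rangle_L\big|\le\nu\qquad\text{for all }I\not\ni i\text{ with }|I|\le r .$$

**Lemma 4.** *Fix $\beta,\nu>0$ and $r\ge0$. W.h.p. the matrix $(s_{il}-\rho)$ has squared operator norm at most $CP$, and on every $L$ with $|L|\ge\beta P$ all but $C$ indices are $(r,\nu)$-balanced.*

In particular, at most $C$ indices can be absent from all the $S_l$ of such a set $L$.

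*Proof.* An $N\times P$ matrix with independent, centred, bounded entries has norm $O(\sqrt N+\sqrt P)$ w.h.p. [18, Thm. 4.4.5].

For the second claim, let $n=\lceil1/(\beta\nu^2)\rceil$. Suppose $(2r+1)n$ indices are unbalanced, each with a witness set $I$. The graph joining each index to the members of its witness has average degree at most $2r$ on these indices. So we can choose $n$ of them, none lying in the witness of another.

Fix $L$, these $n$ indices and their witnesses, and condition on the other rows of $(s_{il})$. The $n$ events are then independent. By Hoeffding's inequality each has probability at most $2e^{-2\nu^2|L|}$. The union bound $2^P(N+1)^{(r+1)n}2^ne^{-2P}$ tends to zero. ∎

The next proof uses the rescaling method of Forster and of the Brascamp–Lieb theory [19, 20]. It also replaces subspaces by orthogonal projectors, as in [21].

**Lemma 5.** *Fix $\beta,\lambda>0$. Let $|L|\ge\beta P$, and let subspaces $G_l\subset E\subset\mathbb R^M$ satisfy*
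$$\big\langle\dim G_l-\dim(G_l\cap E')\big\rangle_L\ge\lambda(\dim E-\dim E')\quad\text{for all subspaces }E'\subset E.\tag{7}$$
*If $E_l\subset G_l$ and $F_l\subset\mathbb R^{S_l}$ have codimension at most $\delta_l$, then $\sum_lE_l\otimes F_l$ has codimension at most $CN(1+\langle\delta_l\rangle_L)$ in $E\otimes\mathbb R^N$.*

*Proof.* We first find an inner product on $E$ in which the orthogonal projectors satisfy
$$\langle\Pi_{G_l}\rangle_L\succeq\tfrac\lambda2\,\mathrm{Id}.\tag{8}$$
Identify $E$ with $\mathbb R^e$, and let the columns of $B_l$ be a basis of $G_l$. For symmetric $Q\succeq\mathrm{Id}$ put
$$f(Q)=\langle\log\det(B_l^{\rm T}QB_l)\rangle_L-\tfrac\lambda2\log\det Q .$$
Write $Q=O\,\mathrm{diag}(q_k)\,O^{\rm T}$ with $O$ orthogonal and $q_1\ge\dots\ge q_e\ge q_{e+1}:=1$. Let $I_l$ be the lexicographically first basis among the rows of $O^{\rm T}B_l$. Applying (7) to the span of the last $e-k$ columns of $O$ gives $\langle|I_l\cap\{1,\dots,k\}|\rangle_L\ge\lambda k$. Therefore
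$$\Big\langle\sum_{i\in I_l}\log q_i\Big\rangle_L\ge\lambda\sum_kk\log\frac{q_k}{q_{k+1}}=\lambda\log\det Q .$$

By the Cauchy–Binet formula, $\det(B_l^{\rm T}QB_l)$ is at least $\prod_{i\in I_l}q_i$ times the square of the minor indexed by $I_l$. These minors stay away from zero near $O$, and the orthogonal group is compact. Hence $f(Q)-\frac\lambda2\log\det Q$ is bounded below, and $f$ attains its minimum.

At a minimizer, the derivative in the direction $Q^{1/2}HQ^{1/2}$ is non-negative for every $H\succeq0$. This derivative equals $\operatorname{Tr}H(\langle\Pi_{Q^{1/2}G_l}\rangle_L-\frac\lambda2\mathrm{Id})$, which proves (8).

In this inner product,
$$\langle\Pi_{G_l}\otimes\Pi_{\mathbb R^{S_l}}\rangle_L=\rho\langle\Pi_{G_l}\rangle_L\otimes\mathrm{Id}+R,\qquad R=\sum_i\langle(s_{il}-\rho)\Pi_{G_l}\rangle_L\otimes e_ie_i^{\rm T}.$$
The norm bound in Lemma 4 gives $\|R\|_F^2\le CP|L|^{-2}\sum_l\|\Pi_{G_l}\|_F^2\le CN$.

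Let $\Pi$ be the projector onto the orthogonal complement of $\sum_lE_l\otimes F_l$, and let $\Delta$ be its rank. The space $E_l\otimes F_l$ has codimension at most $2N\delta_l$ in $G_l\otimes\mathbb R^{S_l}$. Taking the trace against $\Pi$ yields
$$2N\langle\delta_l\rangle_L\ge\tfrac{\rho\lambda}2\Delta-\sqrt{CN\Delta},$$
which implies the claim. ∎

The last lemma is a stable form of the linear independence of eigenspaces.

**Lemma 6.** *Let $H_1,\dots,H_n\subset\mathbb R^M$ be subspaces, and let $\mathrm{Rel}=\{(\omega_a)\in\bigoplus_aH_a:\sum_a\omega_a=0\}$. Let $B_1,\dots,B_n$ be $p\times q$ matrices whose pairwise differences have rank at least $m$. If the map*
$$(\omega_a)\otimes\xi\mapsto\sum_a\omega_a\otimes B_a\xi$$
*has rank $t$ on $\mathcal R=\mathrm{Rel}\otimes\mathbb R^q$, then $m\dim\mathrm{Rel}\le n^2t$.*

*Proof.* For a $q\times p$ matrix $R_b$, let $\Lambda_b$ act on $\bigoplus_aH_a\otimes\mathbb R^q$ by applying $\mathrm{Id}\otimes R_b(B_a-B_b)$ to component $a$. It maps the kernel of the displayed map into $\mathcal R$, and that kernel has codimension $t$ in $\mathcal R$.

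Fix $a$. The product of the $\Lambda_b$ over $b\ne a$ maps a subspace of $\mathcal R$ of codimension at most $(n-1)t$ into $\mathcal R$. It also annihilates every component except $a$. An element of $\mathcal R$ with at most one non-zero component is zero. So the product has rank at most $(n-1)t$ on $\mathcal R$.

We can choose the $R_b$ so that $\prod_{b\ne a}R_b(B_a-B_b)$ has rank at least $m$. The projection of $\mathrm{Rel}$ to $H_a$ then has dimension at most $(n-1)t/m$. Summing over $a$ proves the lemma. ∎

### One linear piece

Put $c=\alpha-\theta$.

**Proposition 7.** *Fix $\beta>0$ and $0<\eta\le c^2/40$. There are $\gamma_0,C,\beta'>0$ such that the following holds for $P\ge\gamma_0N$. Let $D,L,x_l$ be as in Theorem 1, with $|L|\ge\beta P$. Then there exist $K\subset L$ with $|K|\ge\beta'P$, an $N\times N$ matrix $A$, a set $\hat J$ of atoms and a subspace $E\subset\mathbb R^M$ with these properties.*

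**(P1)** *The numbers $\operatorname{rank}(DA-D^0)$, $\operatorname{rank}(X_K-AX^0_K)$ and $\dim\ker A$ are at most $C$.*

**(P2)** *We have $\dim E\ge M-|\hat J|-C$. The map $\Theta(\omega\otimes\xi)=\Psi(\omega\otimes A\xi)-\omega\otimes\xi$ has rank at most $CN$ on $E\otimes\mathbb R^N$.*

**(P3)** *Each $l\in K$ has $|\hat J\setminus T_l|\le\eta N$. For $j\notin\hat J$, the support $I_j$ of row $j$ of $A$ has at most $C$ elements. For such $j$ and all $l\in K$, we have $X_{jl}=(Ax_l^0)_j$, and $j\notin T_l$ implies $I_j\cap S_l=\emptyset$.*

*Proof.* Set
$$n_0=\Big\lceil\frac4c\Big\rceil,\quad\zeta=\frac c{4n_0^3},\quad\tau=\frac\rho{8n_0},\quad\sigma=\frac\eta8,\quad\Lambda=\min\Big\{\frac\sigma8,\frac\eta{4n_0}\Big\},\quad\lambda=\frac{\sigma\Lambda}4 .$$

**Step 1: selecting the samples.** Start with $L_1=L$, $E^\circ=\mathbb R^M$ and $c^\circ=c$. We maintain
$$\dim(W(T_l)^\perp\cap E^\circ)\ge c^\circ N\qquad(l\in L_1).$$
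Suppose some $E'\subset E^\circ$ of codimension at least $cN/4$ satisfies $\dim(W(T_l)^\perp\cap E')\ge(c^\circ-\eta)N$ for at least $\tau|L_1|$ samples of $L_1$. Then replace $L_1$ by these samples, $E^\circ$ by $E'$, and $c^\circ$ by $c^\circ-\eta$.

This can happen at most $4/c$ times. When it stops, $|L_1|\ge\tau^{4/c}\beta P$ and $c^\circ\ge0.9c$.

**Step 2: removing shared directions.** For a set $J$ of atoms and a subspace $U\supset W(J)$, define
$$\bar T_l=T_l\cup J,\qquad W_l=W(\bar T_l),\qquad h_l=\dim(W_l+U)-\dim W_l .$$
In the manner of a Harder–Narasimhan filtration, choose $(J,U)$ to maximize
$$\sum_{l\in L_1}\big(\eta N/4+\sigma|J|+\lambda\dim U-|J\setminus T_l|-h_l\big)_+ .$$
Let $L_2$ be the set of samples whose term is positive. Each term is at most $\eta N/2$, and the choice $(\emptyset,0)$ makes every term equal to $\eta N/4$. Hence
$$|L_2|\ge|L_1|/2,\qquad|J\setminus T_l|+h_l\le\eta N/2\quad(l\in L_2).\tag{9}$$

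Put $E=U^\perp$, $G_l=E\cap W_l^\perp$ and $u=\dim U-\dim W(J)$. The pair $(J,U)$ also maximizes the sum over $L_2$ without positive parts. We compare it with three other pairs.

- Comparison with $(J,E'^\perp)$ shows that (7) holds on $L_2$.
- Comparison with $(J,W(J))$ gives $\langle h_l\rangle_{L_2}\le\lambda u$.
- Passing to $(J\cup\{j\},U+\mathbb Rd_j)$ does not increase $h_l$. So each $j\notin J$ is absent from $T_l$ for at least a fraction $\sigma$ of $L_2$.

By (9), $H_l=G_l\cap E^\circ$ has dimension at least $(c^\circ-\eta/2)N\ge3cN/4$ for $l\in L_2$. This gives the following spanning property.

**(S)** Every $L'\subset L_2$ with $|L'|\ge\tau|L_1|$ contains a set $\Gamma$ of at most $2/\eta$ samples such that $\dim(G_l\cap\sum_{k\in\Gamma}G_k)\ge cN/2$ for all $l\in L_2$.

To see this, add samples of $L'$ to $\Gamma$ for as long as one of them raises the dimension of $E'=\sum_{k\in\Gamma}H_k$ by more than $\eta N/2$. At the end, $\dim(H_l\cap E')\ge(c^\circ-\eta)N$ on $L'$. By Step 1, $E'$ has codimension less than $cN/4$ in $E^\circ$. It therefore meets every $H_l$ with $l\in L_2$ in dimension at least $cN/2$.

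**Step 3: counting dimensions.** Let $V_l=D^0\mathbb R^{S_l}$, and define
$$\delta_l=\dim(V_l+W_l)-\dim W_l,\qquad\bar\delta=\langle\delta_l\rangle_{L_2}.$$
The spaces $E_l=G_l\cap V_l^\perp$ and $F_l=\{\xi\in\mathbb R^{S_l}:D^0\xi\in W_l\}$ have codimension at most $\delta_l$ in $G_l$ and $\mathbb R^{S_l}$, respectively.

By (3) and (4), $\Psi(E\otimes\mathbb R^N)$ contains $\sum_{l\in L_2}E_l\otimes F_l$. Let $\Delta$ be the codimension of this sum in $E\otimes\mathbb R^N$, and let $\mathcal N=\ker\Psi\cap(E\otimes\mathbb R^N)$. Lemma 5 gives
$$\dim\mathcal N\le\Delta\le CN(1+\bar\delta).\tag{10}$$

Next apply (3) and (4) to $v=y_l$ and $\omega\in W_l^\perp$. The $\mathcal T_X$ component of $\Psi(\omega\otimes x_l)$ is $\sum_{i\in S_l}(\omega\cdot d_i^0)\,\partial X^0_{il}$. As $\omega$ varies, these vectors span $\delta_l$ dimensions, and different samples occupy different coordinates.

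Thus the image of $W(J)^\perp\otimes\mathbb R^N$ under $\Psi$ has a projection to $\mathcal T_X$ of dimension at least $\sum_l\delta_l$. This image also contains $\sum_lE_l\otimes F_l$, which projects to zero. Since $\dim W(J)^\perp=\dim E+u$, we obtain
$$|L_2|\,\bar\delta\le\Delta+uN .\tag{11}$$

**Step 4: a vector has few codes.** Choose a subspace $\mathcal Z\subset\mathbb R^N$ maximizing
$$\dim(\mathcal N\cap(E\otimes\mathcal Z))-\zeta N\dim\mathcal Z .$$
Then $\dim\mathcal Z\le\Delta/(\zeta N)$. Write $\equiv$ for congruence modulo $\mathcal Z$. For $v\in\mathbb R^M$ and $b\in\mathbb R^N$, consider the subspace
$$H(v,b)=\{\omega\in E:\ \omega\cdot\partial v\in\Psi(\omega\otimes b+E\otimes\mathcal Z)\}.$$
It depends only on $v$ and the congruence class of $b$. For $l\in L_2$, call $b$ an *$l$-code* of $v$ if $b\in\mathbb R^{\bar T_l}$ and $Db=v$. In that case $G_l\subset H(v,b)$ by (3).

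Let $b_1,\dots,b_n$ be pairwise incongruent, and put $\mathcal Z'=\mathcal Z+\operatorname{span}(b_a)$. If $\omega_a\in H(v,b_a)$ and $\sum_a\omega_a=0$, then $\sum_a\omega_a\otimes b_a$ agrees modulo $E\otimes\mathcal Z$ with an element of $\mathcal N\cap(E\otimes\mathcal Z')$. By the choice of $\mathcal Z$, such elements span at most $n\zeta N$ dimensions modulo $E\otimes\mathcal Z$. Lemma 6, applied to the vectors $b_a\in\mathbb R^N/\mathcal Z$, gives
$$\sum_a\dim H(v,b_a)-\dim\sum_aH(v,b_a)\le n^3\zeta N .$$

Recall that $\dim G_l\ge3cN/4$. For $n_0$ incongruent codes, the left side would be at least $2N$, which is impossible. For $n=2$, the inequality says that the two spaces meet in dimension at most $8\zeta N<cN/2$. We conclude the following for every $v$.

- **(D1)** The $l$-codes of $v$, over all $l\in L_2$, fall into fewer than $n_0$ congruence classes.
- **(D2)** Two $l$-codes of $v$ with the same $l$ are congruent.
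- **(D3)** Let $\Gamma$ be as in (S). If $v$ has a $k$-code congruent to $b$ for each $k\in\Gamma$, then every $l$-code of $v$ with $l\in L_2$ is congruent to $b$.

**Step 5: bounding $u$.** We claim that
$$u\le4\dim\mathcal Z/\sigma .\tag{12}$$
Assume $u>0$, and let $U_0$ be a complement of $W(J)$ in $U$. The space $U_l=U_0\cap W_l$ has codimension $h_l$ in $U_0$. Choose a linear map $B_l$ that assigns an $l$-code to each $v\in U_l$.

Let $L'=\{l\in L_2:h_l\le\Lambda u\}$. By Markov's inequality it omits at most a fraction $\sigma/4$ of $L_2$. Say that $l,k\in L'$ *agree* if $B_lv\equiv B_kv$ on a subspace of codimension at most $n_0\Lambda u$ in $U_0$.

Among any $n_0$ samples of $L'$, two agree. Indeed, by (D1) the intersection of their spaces $U_l$ is covered by the finitely many subspaces on which some pair of the maps is congruent. It must equal one of them.

A maximal set of pairwise disagreeing samples therefore has fewer than $n_0$ members. One of them, $l_0$, agrees with at least $|L'|/n_0\ge\tau|L_1|$ samples. Apply (S) to these samples. We obtain $\Gamma$ and a subspace $U'\subset U_{l_0}$ on which $B_k\equiv B_{l_0}$ for all $k\in\Gamma$. Its dimension is at least $u-(2/\eta)n_0\Lambda u\ge u/2$.

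By (D3), $B_l\equiv B_{l_0}$ on $U'\cap U_l$ for every $l\in L'$. Hence $B_l=B_{l_0}$ on a subspace of $U'$ of codimension at most $\Lambda u+\dim\mathcal Z$.

Since $U_0\cap W(J)=0$, the map $B_{l_0}$ remains injective when the coordinates in $J$ are deleted. So there is a set $I$, disjoint from $J$, such that $v\mapsto(B_{l_0}v)_I$ is a bijection from $U'$ to $\mathbb R^I$. The subspace on which $B_l=B_{l_0}$ is mapped into $\mathbb R^{I\cap T_l}$. Therefore $|I\setminus T_l|\le\Lambda u+\dim\mathcal Z$ for $l\in L'$.

Averaging over $L_2$ and using the third comparison of Step 2 gives
$$\sigma|I|\le\tfrac\sigma4|I|+\Lambda u+\dim\mathcal Z .$$
With $|I|\ge u/2$ and $\Lambda\le\sigma/8$, this proves (12).

**Step 6: constructing $A$.** Equations (10)–(12) give $|L_2|\bar\delta\le C_1N(1+\bar\delta)$ for a constant $C_1$. Choose $\gamma_0$ so large that $C_1N/|L_2|\le\lambda/4$. Then $\bar\delta\le\lambda/2$, and both $\dim\mathcal Z$ and $u$ are at most $C$.

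The set $L_3=\{l\in L_2:\delta_l=0\}$ omits at most a fraction $\lambda/2$ of $L_2$. In particular, (7) holds on $L_3$ with $\lambda/2$ in place of $\lambda$. For $l\in L_3$ and $i\in S_l$, choose an $l$-code $a_{il}$ of $d_i^0$.

By Lemma 4, all but $C$ indices $i$ belong to $S_l$ for at least $\rho|L_3|/2$ samples of $L_3$. For such an $i$, (D1) provides a congruence class containing $a_{il}$ for at least $\rho|L_3|/(2n_0)\ge\tau|L_1|$ samples. By (S) and (D3), all the $a_{il}$ lie in that class. Take one of them as column $i$ of $A$.

For the exceptional indices, let the column be zero. Enlarge $\mathcal Z$ by representatives of the fewer than $n_0$ classes of their codes. This gives a space $\mathcal Z_1$ of dimension at most $C$ such that
$$a_{il}-Ae_i\in\mathcal Z_1\quad(i\in S_l),\qquad x_l-Ax_l^0\in\mathcal Z_1\tag{13}$$
for all $l\in L_3$. The second relation follows from the first and (D2), because $x_l$ and $\sum_iX^0_{il}a_{il}$ are both $l$-codes of $y_l$. Also, $DA-D^0$ has at most $C$ non-zero columns.

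For $l\in L_3$, $\omega\in G_l$ and $i\in S_l$, (3) and (4) give $\Psi(\omega\otimes a_{il})=\omega\otimes e_i$. Thus $\Theta$ maps $\sum_{l\in L_3}G_l\otimes\mathbb R^{S_l}$ into $\Psi(E\otimes\mathcal Z_1)$. By Lemma 5 this sum has codimension at most $CN$, so $\operatorname{rank}\Theta\le CN$.

Finally, $\Theta=-\mathrm{Id}$ on $E\otimes\ker A$, and $\dim E\ge3cN/4$. Hence $\dim\ker A\le C$.

**Step 7: supports.** Start with $L_4=L_3$. Suppose some $z\in\mathcal Z_1$ has $z_j=1$, and $j\notin\bar T_l$ for at least a fraction $\sigma$ of $L_4$. Then make three replacements:

- restrict $L_4$ to those samples;
- replace $A$ by $A-ze_j^{\rm T}A$;
- replace $\mathcal Z_1$ by its subspace of vectors vanishing at $j$.

Relations (13) persist on $L_4$, since row $j$ of the new $A$ is zero and $a_{il}$ and $x_l$ vanish at $j$. The process stops after at most $C$ rounds. Each round changes $A$ by rank at most one, so the bounds of Step 6 survive.

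Let $\hat J$ consist of the atoms absent from $\bar T_l$ for less than a fraction $\sigma$ of the final $L_4$. It contains $J$ and the supports of all vectors in $\mathcal Z_1$. For $j\notin\hat J$ and $l\in L_4$, (13) shows that $X_{jl}=(Ax_l^0)_j$, and that $j\notin T_l$ implies $I_j\cap S_l=\emptyset$. The latter occurs for at least $\sigma|L_4|$ samples, so $|I_j|\le C$ by Lemma 4.

Let $K$ consist of the $l\in L_4$ with $|\hat J\setminus\bar T_l|\le2\sigma N$. It contains at least half of $L_4$, and (9) gives $|\hat J\setminus T_l|\le\eta N$ on $K$. Since $\dim E=M-\dim W(J)-u$, properties (P1)–(P3) all hold. ∎

### Joining the pieces

Write $g=g(\theta)$ and $r_*=\alpha-(\theta-\rho)/(1-\rho)$. Then $g=\lfloor\alpha/r_*\rfloor$, so $(g+1)r_*>\alpha$. Choose $0<\eta\le\min\{c^2/40,\ \epsilon(1-\rho)/4\}$ so small that
$$(g+1)\Big(r_*-\frac{3\eta}{1-\rho}\Big)\ge\alpha+2\eta .\tag{14}$$
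Apply Proposition 7 with $\beta=\epsilon$, remove the resulting set of samples, and repeat until fewer than $\epsilon P$ samples remain. We obtain at most $1/\beta'$ pieces $(K_p,A_p,\hat J_p,E_p)$.

**Each $E_p$ is large.** The rows of $A_p$ outside $\hat J_p$ have rank at least $N-|\hat J_p|-C$. A non-zero minor of that size matches a set $I$ of columns to distinct rows outside $\hat J_p$. By (P3), $|T_l\setminus\hat J_p|\ge|S_l\cap I|$ on $K_p$. Averaging and using Lemma 4,
$$(\theta+\eta)N\ge\langle|T_l\cup\hat J_p|\rangle_{K_p}\ge|\hat J_p|+\rho(N-|\hat J_p|)-\eta N-C .$$
By (P2), it follows that
$$\dim E_p\ge\Big(r_*-\frac{3\eta}{1-\rho}\Big)N .\tag{15}$$

**There are at most $g$ classes.** Take any $g+1$ pieces, and let $E^+$ be the sum of their spaces $E_p$. By (14) and (15), the space $\mathrm{Rel}$ of linear relations among the $E_p$ has dimension at least $\eta N$.

By (P2), $\Psi(E^+\otimes\mathbb R^N)$ contains a subspace of codimension at most $CN$ in each $E_p\otimes\mathbb R^N$. Hence the kernel of $\Psi$ on $E^+\otimes\mathbb R^N$ has dimension at most $CN$. For $(\omega_p)\in\mathrm{Rel}$,
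$$\Psi\Big(\sum_p\omega_p\otimes A_p\xi\Big)=\sum_p\Theta_p(\omega_p\otimes\xi),$$
and the right side is a map of rank at most $CN$. So the map $(\omega_p)\otimes\xi\mapsto\sum_p\omega_p\otimes A_p\xi$ also has rank at most $CN$. By Lemma 6, two of the $g+1$ matrices differ by rank at most a constant $C_2$.

Choose a maximal family of pieces whose matrices pairwise differ by rank greater than $C_2$. It has at most $g$ members. Assign every piece to a member within rank distance $C_2$. This defines the classes.

**One matrix for each class.** Fix a class $K$, and let $r\ge1$ bound the row sizes in (P3). Consider two pieces $p,p'$ of the class. The rows of $A_p-A_{p'}$ outside $\hat J_p\cup\hat J_{p'}$ have rank at most $2C_2$ and at most $2r$ non-zero entries each. They are therefore supported on at most $4rC_2$ columns.

Let $I_0$ contain these columns for all pairs of pieces. Add to it every index that fails to be $(r,\eta/r)$-balanced on some piece of the class. Then $|I_0|\le C$.

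Build a matrix row by row. Take row $j$ from a piece with $j\notin\hat J_p$ if there is one, and from a fixed piece otherwise. Then set the columns in $I_0$ to zero. The result differs from each $A_p$ by bounded rank, so its kernel has bounded dimension. Replace a set $J_0$ of at most $C$ rows to make it invertible, and call the result $A$.

Statement (a) now follows from (P1). Moreover, for each piece $p$ and each $j\notin\hat J_p\cup J_0$:

**(∗)** Row $j$ of $A$ is row $j$ of $A_p$ with the entries in $I_0$ set to zero.

Choose $\pi$ from a non-zero term of $\det A$. For the rest of the proof, fix a piece $p$ and let $I_j$ be the row supports of $A_p$.

**Proof of (b).** Let $j\notin\hat J_p\cup J_0$. By (∗), row $j$ of $A$ has $w_j\le r$ entries, all at balanced indices. By induction on these entries, its support meets $S_l$ for at least a fraction $1-(1-\rho)^{w_j}-\eta$ of $K_p$. Whenever it does, (P3) gives $j\in T_l$. Thus
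$$(\theta+\eta)N\ge\langle|T_l\cup\hat J_p|\rangle_{K_p}\ge\sum_j\big[1-(1-\rho)^{w_j}\big]-\eta N-|J_0| .$$

**Proof of (c).** Let $l\in K_p$, $i\in S_l$ and $j=\pi(i)\notin\hat J_p\cup J_0$. By (∗), $i\in I_j$, so $j\in T_l$ by (P3). The number of exceptions is therefore at most $|\hat J_p\setminus T_l|+|J_0|\le\epsilon N$.

**Proof of (d).** Let $j=\pi(i)\notin\hat J_p\cup J_0$. By (∗), $i\notin I_0$ and $A_{ji}=(A_p)_{ji}$. Let $\chi_l$ be the indicator that $S_l$ avoids $I_j\setminus\{i\}$. Since $i$ is balanced on $K_p$,
$$(1-\rho)\langle s_{il}\chi_l\rangle_{K_p}\ge\rho\langle(1-s_{il})\chi_l\rangle_{K_p}-\eta .$$
By (P3), $s_{il}\chi_l=1$ implies $X_{jl}=A_{ji}X^0_{il}\neq0$, while $j\notin T_l$ implies $(1-s_{il})\chi_l=1$.

For each $l\in K_p$, at least $N-|T_l|-\eta N-|J_0|$ of these rows lie outside $T_l$. Summing over the rows, the average number of reproduced coefficients per sample of $K_p$ is at least
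$$\frac\rho{1-\rho}\langle N-|T_l|\rangle_{K_p}-\frac{3\eta N}{1-\rho}.$$
Summing over the pieces of the class gives (d) and completes the proof of Theorem 1. ∎

## References

[1] D. L. Donoho, IEEE Trans. Inf. Theory **52** (2006) 1289.

[2] B. A. Olshausen and D. J. Field, Vision Res. **37** (1997) 3311.

[3] M. Aharon, M. Elad and A. M. Bruckstein, Linear Algebra Appl. **416** (2006) 48.

[4] C. J. Hillar and F. T. Sommer, IEEE Trans. Inf. Theory **61** (2015) 6290.

[5] C. J. Garfinkle and C. J. Hillar, *On the uniqueness and stability of dictionaries for sparse representation of noisy signals*, arXiv:1606.06997.

[6] D. A. Spielman, H. Wang and J. Wright, *Exact recovery of sparsely-used dictionaries*, arXiv:1206.5882.

[7] J. E. Cohen and N. Gillis, *Identifiability of complete dictionary learning*, arXiv:1808.08765.

[8] K. Peng, J. Kleinberg and N. Garg, *A testable theory of atomic features*, arXiv:2610.05794.

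[9] D. Chanin and A. Garriga-Alonso, *Sparse but wrong: incorrect L0 leads to incorrect features in sparse autoencoders*, arXiv:2508.16560.

[10] A. Sakata and Y. Kabashima, *Statistical mechanics of dictionary learning*, arXiv:1203.6178.

[11] A. Sakata and Y. Kabashima, *Sample complexity of Bayesian optimal dictionary learning*, arXiv:1301.6199.

[12] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata and L. Zdeborová, *Phase transitions and sample complexity in Bayes-optimal matrix factorization*, arXiv:1402.1298.

[13] M. Sitharam, M. Tarifi and M. Wang, *An incidence geometry approach to dictionary learning*, arXiv:1402.7344.

[14] S. Lang, *Algebra*, 3rd ed. (Springer, 2002).

[15] C. Shangguan and I. Tamo, *Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius*, STOC 2020.

[16] J. Brakensiek, S. Gopi and V. Makam, *Generic Reed–Solomon codes achieve list-decoding capacity*, STOC 2023.

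[17] M. Abo Khamis, A. C. Gilbert, H. Q. Ngo and A. Rudra, *Sparse approximation, list decoding, and uncertainty principles*, arXiv:1404.5190.

[18] R. Vershynin, *High-Dimensional Probability* (Cambridge Univ. Press, 2018).

[19] J. Forster, J. Comput. Syst. Sci. **65** (2002) 612.

[20] J. Bennett, A. Carbery, M. Christ and T. Tao, Geom. Funct. Anal. **17** (2008) 1343.

[21] A. Lubotzky and E. Zelmanov, J. Algebra **319** (2008) 730.
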